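# Trade-off capacities of quantum channels beyond the Hadamard class

Claude

*Autonomous unpublished manuscript*

**Abstract.** The region of rates at which a quantum channel trades classical bits, qubits and entanglement is given in general by an optimization over unboundedly many channel uses. Brádler, Hayden, Touchette and Wilde reduced it to a single use for Hadamard channels. We do the same for a strictly larger class of finite-dimensional channels. A channel belongs to this class when some measurement of its input carries at least as much information as the environment, and at most as much as the receiver, about every quantum reference. Its region is then single-letter and adds to the region of any other channel. We give a dimension-independent test for membership. The test shows that a Haar-random channel with input, output and environment dimensions $d,m,n$, where $m\ge30n$, lies in the class with probability $1-O(d^6/mn)$. If also $n\ge3$ and $m\le\lfloor d/3\rfloor n$, this channel is almost surely not even degradable. We also compute the region of the complement of the depolarizing channel for shrinking factors up to about $1/\sqrt{2d}$, whereas the Hadamard property ends at $1/(d+1)$.

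## I. Introduction

A sender can use a noisy quantum channel for several purposes at once. Shor determined how limited entanglement increases the rate of classical communication [2]. Devetak and Shor treated simultaneous classical and quantum communication [3], and Hsieh and Wilde combined all three resources [4]. Their formulas involve a limit over many channel uses, and this limit cannot be dropped in general [6].

Brádler, Hayden, Touchette and Wilde removed the limit for Hadamard channels, whose complements break entanglement [1]. Wilde and Hsieh extended this result to the full dynamic region, in which each resource may be consumed or generated, and also treated erasure channels [5]. Later work gave bounds for channels close to Hadamard channels [8] and for channels comparable to direct sums of partial traces [7]. The finite-dimensional channels whose regions are known exactly all have special algebraic structure.

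More is known about individual capacities. Channels of sufficiently low noise have single-letter quantum capacity [11] and single-letter classical capacity [12]. The Holevo information of a qubit-input channel is additive with every partner [13]. These results do not determine the trade-off. For coherent information, additivity with every partner holds for Hadamard channels [9], and Smith and Wu list them as the only class known to have this property [10].

The proof in [1] rests on a classical variable that the receiver can measure and from which the environment's state can be prepared. We ask only that a classical variable lie between the environment and the receiver in mutual information, and we call such channels *bracketed*. Our results, all for finite-dimensional channels, are the following.

1. The dynamic region of a bracketed channel is single-letter and additive with every partner (Theorem 1).
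2. Two second-moment bounds, with constants independent of all dimensions, imply that a channel is bracketed (Theorem 2).
3. Almost all channels with $m\ge30n$ and $mn\gg d^6$ are bracketed (Theorem 3). For $d\ge90$, this includes a range of dimensions in which degradable channels, and hence Hadamard channels, have measure zero.
4. There are explicit bracketed channels that are not Hadamard in every input dimension $d\ge2$ (Theorem 4).

Several ideas come from earlier work. The entropy argument for Theorem 1 is that of [1,5], with two physical maps replaced by two inequalities. Information orders weaker than degradability were studied in [14–17], and ours is the order behind the informational degradability of Cross, Li and Smith [15]. Zhu and Wang compared channels by reproducing the observables of one from the output of the other with no larger variance [18]. We use their method in Theorem 4.

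The main new step is Lemma 2, which needs no variance domination between the two channels being compared. It matches their integral representations at different values of the integration parameter.

Section II fixes notation, and Section III recalls the capacity region. Section IV proves the two general theorems. Section V applies them to random channels and to asymmetric cloners. Three appendices contain the remaining calculations.

## II. Definitions and Notation

### A. Channels and measurements

All quantum systems are finite-dimensional. A channel $\mathcal N$ has input $A$ of dimension $d$, output $B$, and isometric extension $V:A\to BE$. Its complement $\mathcal N^c$ has output $E$. We write $\Lambda^\dagger$ for the adjoint of a channel $\Lambda$. Maps act as the identity on a reference system $R$, and we suppress identity operators. For an operator $O$ on $AR$, put
$$O^\circ=O-\tfrac1d\operatorname{Tr}_AO .$$
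The norm $\|\cdot\|_2$ is the Hilbert–Schmidt norm.

A measurement is a family $M_y\ge0$ with $\int M_y\,d\nu(y)=1$, possibly with continuous outcomes. We regard it as a channel with output $y\mapsto\operatorname{Tr}M_y\rho$. Operators on this output are functions of $y$, and the trace is the integral against $\nu$.

### B. Information-theoretic quantities

Entropies $H$ are in bits. For a state $\rho$ on $AR$, let $I_\Lambda(\rho)$ be the mutual information between $R$ and the output of $\Lambda$. Put
$$\omega=\rho^R,\qquad \tau=\rho^A\otimes\omega,\qquad \delta=\rho-\tau,\qquad x_t=\frac t{1-t}.$$
For $\theta\in(0,1)$, $\sigma\ge0$, and an operator $Y$ on the output and $R$, define
$$q_\sigma(Y)=\operatorname{Tr}\sigma\big[\theta YY^\dagger+(1-\theta)Y^\dagger Y\big],$$
$$F_\Lambda(t,Y)=2\operatorname{Re}\operatorname{Tr}\Lambda(\delta)Y-q_{\Lambda(\tau)}(Y)-x_t\,q_{\Lambda(\rho)}(Y).$$
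The next lemma is a variational form of a standard representation of relative entropy [19,20].

**Lemma 1.** For every channel or measurement $\Lambda$,
$$I_\Lambda(\rho)=\frac1{\ln2}\int_0^1\!\!\int_0^1\sup_YF_\Lambda(t,Y)\,dt\,d\theta .$$

**Proof.** Let $\sigma_t=\Lambda(\tau+t\delta)$, and let $f(t)=D(\sigma_t\|\sigma_0)$ in nats. The support of $\sigma_t$ is constant for $t<1$ and contains that of $\Lambda(\delta)$. Since $f(0)=f'(0)=0$, we have $f(1)=\int_0^1(1-t)f''(t)\,dt$. In an eigenbasis of $\sigma_t$ with nonzero eigenvalues $s_i$,
$$f''(t)=\int_0^1\sum_{i,j}\frac{|\Lambda(\delta)_{ij}|^2}{\theta s_i+(1-\theta)s_j}\,d\theta
=\int_0^1\sup_Y\big[2\operatorname{Re}\operatorname{Tr}\Lambda(\delta)Y-q_{\sigma_t}(Y)\big]d\theta .$$
The second equality completes the square in each entry of $Y$. Now replace $Y$ by $Y/(1-t)$ and multiply by $1-t$.

For a measurement, apply this argument to each outcome and integrate. Truncating the pointwise optimizer shows that the supremum is the same over bounded functions as over functions with finite second moments. ∎

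### C. Bracketed channels

Write $\Lambda_1\preceq\Lambda_2$ if $I_{\Lambda_1}(\rho)\le I_{\Lambda_2}(\rho)$ for every $R$ and every state $\rho$ on $AR$.

**Definition.** A channel $\mathcal N$ is *bracketed* if there is a measurement $\mathcal X$ on its input such that
$$\mathcal N^c\preceq\mathcal X\preceq\mathcal N .$$

For a Hadamard channel, $\mathcal N^c=\mathcal D_2\circ\mathcal D_1\circ\mathcal N$, where $\mathcal D_1$ measures and $\mathcal D_2$ prepares a state [1]. Data processing shows that $\mathcal X=\mathcal D_1\circ\mathcal N$ satisfies both inequalities. Every Hadamard channel is therefore bracketed.

### D. Leakage and readout noise

We say that $\Lambda$ has *leakage at most $\alpha$* if every output operator $Y$ satisfies
$$\|\Lambda^\dagger(Y)^\circ\|_2^2\;1_A\le\alpha\,\Lambda^\dagger(Y^\dagger Y).\tag{1}$$
No reference system appears in this condition. It holds whenever $\Lambda(\psi)$ is invertible and
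$$\|\Lambda(a)\Lambda(\psi)^{-1/2}\|_2^2\le\alpha\|a\|_2^2\tag{2}$$
for all pure states $\psi$ and all traceless $a$. Indeed, Cauchy–Schwarz then gives
$$|\operatorname{Tr}a^\dagger\Lambda^\dagger(Y)|^2\le\alpha\|a\|_2^2\operatorname{Tr}\Lambda(\psi)Y^\dagger Y,$$
and maximizing over $a$ gives (1).

We say that $\Lambda$ has *readout noise at most $\beta$* if there is a linear, unital, adjoint-preserving map $T$ from input operators to output operators such that $\Lambda^\dagger\circ T=\mathrm{id}$ and
$$\Lambda^\dagger\big(T(O)^\dagger T(O)\big)\le O^\dagger O+\beta\operatorname{Tr}_A\big(O^{\circ\dagger}O^\circ\big)\tag{3}$$
for every $R$ and every $O$ on $AR$. The map $T$ need not be positive. It is an unbiased estimator, and $\beta$ bounds the variance that it adds.

## III. Review of the Capacity Region

Let $(C,Q,E)$ be the net rates of classical communication, quantum communication and entanglement generation. Negative rates mean consumption. An input ensemble $\{p_x,\rho_x\}$ defines three quantities:
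$$\begin{aligned}I_1&=H(B)+H(A|X)-H(E|X),\\ I_2&=H(B|X)-H(E|X),\\ I_3&=H(B)-H(E|X).\end{aligned}$$
If $R$ purifies each $\rho_x$, these equal $I(RX;B)$, $I(R\rangle BX)$ and $I(X;B)+I(R\rangle BX)$, respectively. The one-shot region $\mathcal C^{(1)}(\mathcal N)$ is the union over ensembles of the sets
$$C+2Q\le I_1,\qquad Q+E\le I_2,\qquad C+Q+E\le I_3.\tag{4}$$
The dynamic capacity theorem [5, Theorem 1] states that the capacity region is
$$\mathcal C(\mathcal N)=\overline{\bigcup_{k\ge1}\tfrac1k\,\mathcal C^{(1)}(\mathcal N^{\otimes k})}.\tag{5}$$
The region studied in [1] is the part with $C,Q\ge0$ and $E\le0$, with the sign of $E$ reversed.

Each $I_j$ is a continuous concave function of the ensemble average of
$$\big(\rho_x,\ H(\rho_x),\ H(\mathcal N(\rho_x)),\ H(\mathcal N^c(\rho_x))\big).$$
These averages form a compact convex set. By Carathéodory's theorem, continuous ensembles give nothing beyond finite ones. It also follows that $\mathcal C^{(1)}(\mathcal N)$ is convex, and that it is the sum of a compact set and a fixed closed cone.

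## IV. Single-Letterization for Bracketed Channels

### A. Additivity of the region

**Theorem 1.** Let $\mathcal N$ be bracketed and let $\mathcal M$ be any channel. Then
$$\mathcal C^{(1)}(\mathcal N\otimes\mathcal M)=\mathcal C^{(1)}(\mathcal N)+\mathcal C^{(1)}(\mathcal M),$$
where $+$ is the Minkowski sum. Consequently,
$$\mathcal C(\mathcal N)=\mathcal C^{(1)}(\mathcal N),\qquad \mathcal C(\mathcal N\otimes\mathcal M)=\mathcal C^{(1)}(\mathcal N)+\mathcal C(\mathcal M).$$

**Proof.** Product ensembles give the inclusion $\supseteq$. For the other inclusion, take an ensemble $\{p_x,\rho_x^{A_1A_2}\}$. Apply the measurement $\mathcal X$ to $A_1$ and call its outcome $Y$. The marginals $\rho_x^{A_1}$ form an ensemble for $\mathcal N$, and the conditional states $\rho_{x,y}^{A_2}$ form an ensemble for $\mathcal M$. We have
$$\begin{aligned}
H(B_1B_2)&\le H(B_1)+H(B_2),\\
H(A_1A_2|X)&\le H(A_1|X)+H(A_2|XY),\\
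H(B_1B_2|X)&\le H(B_1|X)+H(B_2|XY),\\
H(E_1E_2|X)&\ge H(E_1|X)+H(E_2|XY).
\end{aligned}$$
The first line is subadditivity. The second is data processing, $I(A_2;Y)\le I(A_2;A_1)$, for each $x$. The third is $\mathcal X\preceq\mathcal N$ with reference $B_2$. The fourth is $\mathcal N^c\preceq\mathcal X$ with reference $E_2$.

Each $I_j$ of the joint ensemble is thus at most the sum of its values on the two new ensembles. The linear map $(C,Q,E)\mapsto(C+2Q,Q+E,C+Q+E)$ is invertible. Hence any triple allowed by the joint ensemble splits into triples allowed by the two new ones.

Removing one copy of $\mathcal N$ at a time and using convexity gives
$$\mathcal C^{(1)}\big((\mathcal N\otimes\mathcal M)^{\otimes k}\big)=k\,\mathcal C^{(1)}(\mathcal N)+\mathcal C^{(1)}(\mathcal M^{\otimes k}).$$
Insert this in (5). The sum $\mathcal C^{(1)}(\mathcal N)+\mathcal C(\mathcal M)$ is closed, because the first set is a compact set plus the cone of Section III, and the second is closed and absorbs that cone. A trivial $\mathcal M$ gives the formula for $\mathcal C(\mathcal N)$. ∎

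Maximizing $Q+E$ over these regions shows, in particular, that the coherent information of a bracketed channel is additive with every partner.

### B. A dimension-independent test

The definition of a bracketed channel quantifies over all references and all states. The next theorem reduces it to two numbers.

**Theorem 2.** Suppose $\mathcal N$ has readout noise at most $\beta>0$ and $\mathcal N^c$ has leakage at most $\alpha>0$. Then $\mathcal N$ is bracketed if
$$\alpha(22+16\beta)\le1,$$
and also if $\alpha\le1/18$ and $\beta\le1/8$.

We prove it after two lemmas. Put
$$\gamma(\beta)=\big(\sqrt\beta+\sqrt{1+\beta}\big)^2\le2+4\beta .$$

**Lemma 2.** Let $\Lambda_1,\Lambda_2$ be channels or measurements on $A$. Suppose $\Lambda_1$ has leakage at most $\alpha>0$ and $\Lambda_2$ has readout noise at most $\beta>0$. If $\alpha\gamma(\beta)\le1$, then $\Lambda_1\preceq\Lambda_2$.

**Proof.** Fix $\rho$ and $\theta$. Set $s=1+\sqrt{\beta/(1+\beta)}$, so that
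$$s\Big(1+\frac{\beta s}{s-1}\Big)=\gamma(\beta)\le\frac1\alpha.\tag{6}$$
We will show that
$$\sup F_{\Lambda_2}(t,\cdot)\ \ge\ s\,\sup F_{\Lambda_1}(st,\cdot)\qquad(0<t<1/s).\tag{7}$$
The left side is nonnegative for every $t\in(0,1)$. Integrating (7) over $t$ and $\theta$ and applying Lemma 1 therefore proves the claim.

Let $Y$ be an operator on $R$ and the output of $\Lambda_1$. Define
$$O=\Lambda_1^\dagger(Y),\qquad\mu=\operatorname{Tr}_A(\rho^AO),\qquad h=q_{1\otimes\omega}(O^\circ).$$
Let $Y_{ab},O_{ab},\mu_{ab}$ be their entries in an eigenbasis of $\omega$. Then
$$h=\sum_{a,b}\big(\theta\omega_a+(1-\theta)\omega_b\big)\|O_{ab}^\circ\|_2^2,$$
and $\mu_{ab}$ is the mean of $Y_{ab}$ in the state $\Lambda_1(\rho^A)$. Apply (1) to $Y_{ab}-\mu_{ab}$ and to its adjoint, take expectations in $\rho^A$, and sum over $a,b$. This gives
$$q_{\Lambda_1(\tau)}(Y)\ge q_\omega(\mu)+h/\alpha .$$
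The Kadison–Schwarz inequality gives $q_{\Lambda_1(\rho)}(Y)\ge q_\rho(O)$. Hence
$$F_{\Lambda_1}(st,Y)\le2\operatorname{Re}\operatorname{Tr}\delta O-q_\omega(\mu)-x_{st}\,q_\rho(O)-h/\alpha.\tag{8}$$

Now rescale $O$ about its mean by putting $\widetilde O=sO-(s-1)\mu$. This operator satisfies
$$\begin{aligned}
\operatorname{Tr}\delta\widetilde O&=s\operatorname{Tr}\delta O,\\
q_\tau(\widetilde O)&\le q_\omega(\mu)+s^2h,\\
x_t\,q_\rho(\widetilde O)&\le s\,x_{st}\,q_\rho(O)+(s-1)\,q_\omega(\mu).
\end{aligned}\tag{9}$$
The first line holds because $\operatorname{Tr}_A\delta=0$. The second holds because $\widetilde O_{ab}$ has mean $\mu_{ab}$ in $\rho^A$, and both it and its adjoint have variance at most $s^2\|O^\circ_{ab}\|_2^2$. For the third, apply
$$q_\rho(u+v)\le\frac{q_\rho(u)}{c}+\frac{q_\rho(v)}{1-c}$$
with $u=sO$, $v=-(s-1)\mu$ and $c=1-(s-1)x_t$. Here $c\in(0,1)$ because $t<1/s$. Moreover, $sx_t/c=x_{st}$ and $q_\rho(\mu)=q_\omega(\mu)$.

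Let $T$ be the estimator for $\Lambda_2$. Then
$$\begin{aligned}
F_{\Lambda_2}\big(t,T(\widetilde O)\big)
&\ge2\operatorname{Re}\operatorname{Tr}\delta\widetilde O-q_\tau(\widetilde O)-x_tq_\rho(\widetilde O)-\beta(1+x_t)s^2h\\
&\ge s\Big[2\operatorname{Re}\operatorname{Tr}\delta O-q_\omega(\mu)-x_{st}q_\rho(O)-s\big(1+\beta(1+x_t)\big)h\Big]\\
&\ge s\,F_{\Lambda_1}(st,Y).
\end{aligned}$$
The first inequality applies (3) to $\widetilde O$ and its adjoint. It uses $\widetilde O^\circ=sO^\circ$ and the fact that both $\tau$ and $\rho$ have marginal $\omega$ on $R$. The second inequality is (9). The third follows from $1+x_t\le s/(s-1)$, together with (6) and (8). Taking the supremum over $Y$ proves (7). ∎

Lemma 2 calls for a measurement with small leakage and moderate readout noise. Let $g$ be a $d\times k$ matrix of independent standard complex Gaussians, and put $W=gg^\dagger$. Since $\mathbb EW=k$, the operators $W/k$ define a measurement $\mathcal X_k$ with outcome $g$.

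**Lemma 3.** For $k\ge2$, the measurement $\mathcal X_k$ has leakage at most $1/(k-1)$ and readout noise at most $k+1$.

Appendix A contains the proof.

**Proof of Theorem 2.** By Lemmas 2 and 3,
$$\mathcal X_k\preceq\mathcal N\ \text{ if }\ \gamma(\beta)\le k-1,\qquad \mathcal N^c\preceq\mathcal X_k\ \text{ if }\ \alpha\gamma(k+1)\le1 .$$
Under the first hypothesis, take $k=\lceil3+4\beta\rceil$. Then $\gamma(\beta)\le k-1$ and $\gamma(k+1)\le4k+6\le22+16\beta$. Under the second, take $k=3$ and use $\gamma(1/8)=2$ and $\gamma(4)=9+4\sqrt5<18$. ∎

## V. Capacity Regions of Non-Hadamard Channels

### A. Random channels

**Theorem 3.** There is an absolute constant $c_0$ with the following property. Let $m\ge30n$ and $d\le mn$. Let $V:\mathbb C^d\to\mathbb C^m\otimes\mathbb C^n$ be a Haar-random isometry, and let $\mathcal N$ be the channel onto $\mathbb C^m$.

(a) Outside an event of probability at most $c_0d^6/(mn)$, the channel $\mathcal N$ is bracketed. Its dynamic region is then single-letter and additive with every partner.

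(b) If also $n\ge3$ and $m\le\lfloor d/3\rfloor n$, then $\mathcal N$ is almost surely not degradable, and therefore not Hadamard.

For example, both parts apply for any fixed $d\ge90$ with $m=30n$ and $n\to\infty$. Part (b) is proved in Appendix C. Part (a) rests on the next lemma, which is proved in Appendix B.

Write $\operatorname{tr}=\frac1n\operatorname{Tr}$. Identify $\mathbb C^m\otimes\mathbb C^n$ with the $m\times n$ matrices, with inner product $\operatorname{tr}M^\dagger M'$. Let $V_i$ be the matrix representing $V|i\rangle$, and set
$$Z_{ij}=V_i^\dagger V_j-\delta_{ij},\qquad y=n/m,\qquad\varepsilon=10^{-3}.$$
Since $V$ is an isometry, $\operatorname{tr}Z_{ij}=0$.

**Lemma 4.** Outside an event of probability at most $c_0d^6/(mn)$, the following statements hold.

(i) For every unit vector $v$, the singular values of $\sum_iv_iV_i$ are at least $0.8$.

(ii) Each of the arrays
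$$\operatorname{tr}Z_{ij}Z_{kl}-y\,\delta_{jk}\delta_{li},\qquad\operatorname{tr}Z_{ij}Z_{kl}Z_{pq}-y^2\delta_{jk}\delta_{lp}\delta_{qi}$$
has Euclidean norm at most $\varepsilon$.

**Proof of Theorem 3(a).** Assume (i) and (ii). Each array in (ii) then has operator norm at most $\varepsilon$ under any grouping of its indices into rows and columns. We verify the second hypothesis of Theorem 2.

*Leakage.* The complement is
$$\mathcal N^c(a)=\frac1n\sum_{i,j}a_{ij}(V_j^\dagger V_i)^{\mathsf T}.$$
By (i), $\mathcal N^c(\psi)\ge0.64/n$ for every pure $\psi$. By (ii), every traceless $a$ satisfies
$$\|\mathcal N^c(a)\|_2^2=\frac1n\sum\bar a_{ij}a_{kl}\operatorname{tr}Z_{ij}Z_{lk}\le\frac{y+\varepsilon}n\|a\|_2^2 .$$
Thus (2) holds with $\alpha=(y+\varepsilon)/0.64<1/18$.

*Readout noise.* For traceless $O$, let $T_0(O)=\sum_{i,j}O_{ij}V_iV_j^\dagger$, an operator on $B$. Then
$$T_0(O)V=VO+L(O),\qquad\text{where}\quad L(O)|l\rangle=\sum_{i,j}O_{ij}V_iZ_{jl}.$$
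The bias $D(O)=\mathcal N^\dagger T_0(O)-O=V^\dagger L(O)$ has entries
$$D(O)_{kl}=\sum_{i,j}O_{ij}\operatorname{tr}Z_{ki}Z_{jl}.$$
The main term from (ii) is $y\,\delta_{kl}\operatorname{Tr}O=0$, so $\|D(O)\|_2\le\varepsilon\|O\|_2$. The map $O\mapsto O+D(O)^\circ$ on traceless matrices therefore has an adjoint-preserving inverse $J$ of norm at most $1/(1-\varepsilon)$. For general $O$, define
$$T(O)=T_0(JO^\circ)+\tfrac1d\big[\operatorname{Tr}O-\operatorname{Tr}D(JO^\circ)\big].$$
This map is unital and adjoint-preserving, and $\mathcal N^\dagger\circ T=\mathrm{id}$.

Now let $O$ act on $AR$, and put $O'=JO^\circ$. Since $V^\dagger T(O)V=O$ and $(1-VV^\dagger)V=0$,
$$\begin{aligned}\mathcal N^\dagger\big(T(O)^\dagger T(O)\big)-O^\dagger O&=V^\dagger T(O)^\dagger(1-VV^\dagger)T(O)V\\&=L(O')^\dagger(1-VV^\dagger)L(O')\\&\le L(O')^\dagger L(O').\end{aligned}$$
Take a vector $v=\sum_l|l\rangle\otimes v_l$ in $AR$. Write $O'=\sum|i\rangle\langle j|\otimes O'_{ij}$ and set $u_{ijl}=O'_{ij}v_l$. Then
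$$\begin{aligned}
\|L(O')v\|^2&=\sum\langle u_{ijl},u_{i'j'l'}\rangle\operatorname{tr}Z_{lj}(\delta_{ii'}+Z_{ii'})Z_{j'l'}\\
&\le(y+2\varepsilon)\sum\|u_{ijl}\|^2\\
&\le\frac{y+2\varepsilon}{(1-\varepsilon)^2}\,\langle v|\operatorname{Tr}_A(O^{\circ\dagger}O^\circ)|v\rangle .
\end{aligned}$$
The first inequality uses (ii). The main term $y^2\delta_{ji}\delta_{i'j'}\delta_{l'l}$ of the third moment drops out because $\sum_iu_{iil}=0$. The second inequality uses the bound on $J$. Thus (3) holds with $\beta<1/8$, and Theorem 2 applies. ∎

These channels can be far from noiseless. On the same event, (ii) gives
$$\operatorname{Tr}\mathcal N(1/d)^2\le\frac{y+(1+\varepsilon)/d}{n},\qquad \operatorname{Tr}\mathcal N^c(\rho)^2\le\frac{1+y+\varepsilon}{n}$$
for all states $\rho$. Entropy lies between the negative logarithm of the purity and the logarithm of the dimension. Since the quantum capacity is single-letter, it satisfies
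$$-\log\Big(y+\frac{1+\varepsilon}d\Big)\le Q(\mathcal N)\le\log\frac1y+0.05 .$$
For $m=30n$ and $d\ge90$, it lies between $4.4$ and $5$ qubits, however large the input is.

### B. Asymmetric cloning channels

Let $\Delta_\lambda(\rho)=\lambda\rho+(1-\lambda)\operatorname{Tr}(\rho)/d$ with $0\le\lambda\le1$, and let $\mathcal N_\lambda$ be its complement. This is the universal asymmetric cloner [22], with one clone given to the environment and all other outputs given to the receiver. It is Hadamard exactly when $\lambda\le1/(d+1)$ [23]. In the range below, its classical and quantum capacities already follow from [24] and from degradability [3]. We determine the whole region.

For a probability vector $p$ of length $d$, let $e(p)$ be the entropy of the numbers $\lambda p_i+(1-\lambda)/d$. Let $b(p)$ be the entropy of the following list:

- each number $(1-\lambda)p_i/d$, repeated $d-1$ times;
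- the eigenvalues of the matrix $\big[\lambda\sqrt{p_ip_j}+(1-\lambda)p_i\delta_{ij}/d\big]_{i,j}$.

Let $b_0$ be the value of $b$ at the uniform vector.

**Theorem 4.** Let $d\ge2$ and
$$0\le\lambda\le\lambda_d:=\Big(1+\sqrt{2d(d+1)/(d+2)}\Big)^{-1}.$$
Then $\mathcal N_\lambda$ is bracketed. Its capacity region is the convex hull, over all $p$, of the sets
$$\begin{aligned}C+2Q&\le b_0+H(p)-e(p),\\Q+E&\le b(p)-e(p),\\C+Q+E&\le b_0-e(p).\end{aligned}$$

Note that $\lambda_d>1/(d+1)$ for every $d\ge2$.

**Proof.** Let $\mathcal X$ output a symbol $\perp$ with probability $\lambda$. Otherwise, let it perform the unitarily covariant rank-one measurement, with outcome a pure state $\psi$. Consider the instrument that passes its input to $E$ on outcome $\perp$ and prepares $1/d$ otherwise. Its total channel is $\Delta_\lambda$. By uniqueness of the isometric extension, its outcome can be obtained by measuring $B$. Hence $\mathcal X\preceq\mathcal N_\lambda$.

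For the other inequality, write an operator on $ER$ as $Y=\mu+Y^\circ$, with $\mu=\operatorname{Tr}_EY/d$. Define
$$Y'(\perp)=\mu,\qquad Y'(\psi)=\mu+\frac{\lambda(d+1)}{1-\lambda}\langle\psi|Y^\circ|\psi\rangle .$$
Then $\mathcal X^\dagger(Y')=\mu+\lambda Y^\circ=\Delta_\lambda^\dagger(Y)$. Identify $E$ with $A$ and put
$$P=Y^{\circ\dagger}Y^\circ,\qquad K=\mu^\dagger\mu+\lambda(\mu^\dagger Y^\circ+Y^{\circ\dagger}\mu).$$
We have
$$\begin{aligned}
\Delta_\lambda^\dagger(Y^\dagger Y)&=K+\lambda P+\frac{1-\lambda}d\operatorname{Tr}_AP,\\
\mathcal X^\dagger(Y'^\dagger Y')&\le K+\frac{\lambda^2}{1-\lambda}\cdot\frac{d+1}{d+2}\,\big(P+2\operatorname{Tr}_AP\big).
\end{aligned}$$
The first line is a direct expansion. The second is (10) of Appendix A with $k=1$, after integrating out the radius using $\mathbb E\|g\|^6=d(d+1)(d+2)$.

For $\lambda\le\lambda_d$, each coefficient in the second line is at most the corresponding coefficient in the first. The same comparison holds for $Y^\dagger$. Thus $F_{\mathcal X}(t,Y')\ge F_{\Delta_\lambda}(t,Y)$, and Lemma 1 gives $\Delta_\lambda\preceq\mathcal X$.

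It remains to evaluate (4). By unitary covariance, an input with spectrum $p$ has environment entropy $e(p)$. Its output entropy is that of $\Delta_\lambda$ applied to half of a purification, which is $b(p)$. Conjugating the members of an ensemble by uniformly random Weyl operators, recorded in $X$, preserves all conditional entropies. By concavity it raises $H(B)$ to its maximum $b_0$. Averaging over spectra gives the stated convex hull. ∎

## VI. Conclusion

The single-letter trade-off of [1] persists when the measurement between receiver and environment satisfies only two information inequalities. Such a measurement exists for almost all channels with $m\ge30n$ and $mn\gg d^6$, including channels with no degrading map.

Several questions remain open. We have not optimized the constant $30$ or the exponent $6$, and Theorem 3 says nothing about ratios $m/n$ below $30$. We have shown that bracketing is sufficient for additivity, but not that it is necessary. Our results also do not settle the trade-off region of the amplitude damping channel.

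## Appendix A: Proof of Lemma 3

*Leakage.* We check (2). By unitary invariance, take $\psi=|1\rangle\langle1|$. The variable $w=W_{11}$ has a Gamma distribution with $\mathbb Ew=k$ and $\mathbb Ew^{-1}=1/(k-1)$.

Condition on the first row of $g$. For $i,j>1$, the variables $W_{1j}$, $W_{j1}$ and $W_{ij}-k\delta_{ij}$ are centered and mutually orthogonal, with variances $w$, $w$ and $k$. For traceless $a$, the conditional mean of $\operatorname{Tr}aW$ is $a_{11}(w-k)$. Therefore
$$\mathbb E\frac{|\operatorname{Tr}aW|^2}{w}=\frac k{k-1}|a_{11}|^2+\sum_{j>1}\big(|a_{1j}|^2+|a_{j1}|^2\big)+\frac k{k-1}\sum_{i,j>1}|a_{ij}|^2 .$$
The left side of (2) is this expression divided by $k$, so it is at most $\|a\|_2^2/(k-1)$.

*Readout noise.* Use
$$T(O)=\tfrac1d\operatorname{Tr}_AO+\operatorname{Tr}_A(O^\circ W),$$
a Gaussian version of the classical-shadow estimator [21]. For traceless $b,c$, Wick's formula gives
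$$\tfrac1k\mathbb E[W\operatorname{Tr}bW]=b,\qquad\tfrac1k\mathbb E[W\operatorname{Tr}bW\operatorname{Tr}cW]=bc+cb+k\operatorname{Tr}bc .$$
The first identity shows that $T$ is unbiased. Write $O^\circ=\sum|i\rangle\langle j|\otimes O_{ij}$. The second identity gives
$$\mathcal X_k^\dagger\big(T(O^\circ)^\dagger T(O^\circ)\big)=O^{\circ\dagger}O^\circ+S+k\operatorname{Tr}_A(O^{\circ\dagger}O^\circ),$$
where $S=\sum_{i,j,l}|l\rangle\langle i|\otimes O_{ij}^\dagger O_{lj}$. For $v=\sum_l|l\rangle\otimes v_l$, Cauchy–Schwarz gives
$$\langle v|S|v\rangle=\sum_{i,j,l}\langle O_{ij}v_l,O_{lj}v_i\rangle\le\sum_{i,j,l}\|O_{ij}v_l\|^2 .$$
Hence $S\le\operatorname{Tr}_A(O^{\circ\dagger}O^\circ)$, and for every $k\ge1$,
$$\mathcal X_k^\dagger\big(T(O^\circ)^\dagger T(O^\circ)\big)\le O^{\circ\dagger}O^\circ+(k+1)\operatorname{Tr}_A(O^{\circ\dagger}O^\circ).\tag{10}$$
By unbiasedness, the terms involving $\operatorname{Tr}_AO$ agree on the two sides of (3). This proves the lemma. ∎

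## Appendix B: Proof of Lemma 4

Constants $c,c'$ are absolute and may change from line to line. We may assume $mn\ge c_0d^6$, since the claim is otherwise empty.

Let $G_1,\dots,G_d$ be $m\times n$ matrices with independent complex Gaussian entries of variance $1/m$, and put $\Gamma=[\operatorname{tr}G_i^\dagger G_j]$. By polar decomposition, we can realize the Haar isometry so that
$$G_i=\sum_jV_j\,(\Gamma^{1/2})_{ji}.$$
We use the following standard estimate [25, Sec. 7]. For each $\eta>0$, the singular values of $G_1$ lie in $[1-\sqrt y-\eta,\ 1+\sqrt y+\eta]$ except with probability at most $2ne^{-c(\eta)m}$. Also, each fixed moment of $\|G_1\|$ is bounded uniformly in $m\ge n$.

*Part (i).* For a fixed unit vector $v$, the matrix $V_v=\sum_iv_iV_i$ is distributed as $G_1/\sqrt{\Gamma_{11}}$. We have $\sqrt y<0.183$, and $\Gamma_{11}$ concentrates exponentially around $1$. The singular values of $V_v$ therefore lie in $[0.81,1.2]$ except with probability $c'me^{-cm}$.

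Apply this to a $1/200$-net of the unit sphere with at most $401^{2d}$ points. If the estimate holds on the net, then $\sup_v\|V_v\|\le1.2/(1-1/200)<1.21$. Every $V_v$ then has least singular value at least $0.81-1.21/200>0.8$. Since $m\ge\sqrt{c_0}\,d$, a large $c_0$ makes the total failure probability at most $c/m^2\le c/(mn)$.

*Part (ii).* We show that each entry of either array has second moment at most $c/(mn)$. Markov's inequality then finishes the proof. An entry involves at most six columns of $V$, and these columns themselves form a Haar isometry. We may therefore assume $d\le6$.

For each fixed $p$, the norm $\|\Gamma^{1/2}-1\|\le\|\Gamma-1\|$ is $O((mn)^{-1/2})$ in $L^p$. The direction and Hilbert–Schmidt norm of $G_1$ are independent. Thus, for $p\ge2$,
$$\mathbb E\|V_i\|^p=\frac{\mathbb E\|G_1\|^p}{\mathbb E\,\Gamma_{11}^{p/2}}\le\mathbb E\|G_1\|^p .$$
It follows that $\|V_i-G_i\|=O((mn)^{-1/2})$ in every $L^p$. By Hölder's inequality, replacing $Z_{ij}$ by $\widetilde Z_{ij}=G_i^\dagger G_j-\delta_{ij}$ changes each entry by $O((mn)^{-1/2})$ in $L^2$.

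Wick's formula gives
$$\begin{aligned}\mathbb E\operatorname{tr}\widetilde Z_{ij}\widetilde Z_{kl}&=y\,\delta_{jk}\delta_{li},\\
\mathbb E\operatorname{tr}\widetilde Z_{ij}\widetilde Z_{kl}\widetilde Z_{pq}&=y^2\delta_{jk}\delta_{lp}\delta_{qi}+m^{-2}\delta_{jp}\delta_{qk}\delta_{li}.\end{aligned}$$
Each of these traces has squared gradient at most $cn^{-1}(1+\max_i\|G_i\|)^{10}$ as a function of the Gaussian entries. Those entries have variance $1/m$, so the Gaussian Poincaré inequality bounds the variance of the trace by $c/(mn)$. Together, these estimates give the required second moments. ∎

## Appendix C: Proof of Theorem 3(b)

Let $\Phi$ be maximally entangled on $RA$, and let $S\subset R\otimes E$ be the support of $\mathcal N^c(\Phi)$. Suppose $\mathcal N$ is degradable. Applying the degrading map to system $B$ of $V\Phi V^\dagger$ gives a state on $REE'$ whose marginals on $RE$ and $RE'$ both equal $\mathcal N^c(\Phi)$. If $\mathsf F$ exchanges $E$ and $E'$, this implies
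$$(S\otimes E')\cap\mathsf F(S\otimes E')\ne\{0\}.\tag{11}$$

Condition (11) is unchanged by an invertible map on $R$. By the polar decomposition in Appendix B, we may therefore take $S$ to be spanned by $m$ independent Gaussian vectors $w_1,\dots,w_m$. Condition (11) fails whenever the $2mn$ vectors $w_b\otimes|a\rangle$ and $\mathsf F(w_b\otimes|a\rangle)$ are linearly independent. Independence is the nonvanishing of some minor, which is a polynomial in the $w_b$. It therefore holds almost surely once it holds in one example.

Let $D$ be an $n\times n$ diagonal matrix with distinct entries, and let $U$ be the cyclic shift. Consider the $n$-dimensional subspace
$$S_0=\big\{|1\rangle\otimes z+|2\rangle\otimes Dz+|3\rangle\otimes Uz:\ z\in\mathbb C^n\big\}.$$
A vector in the intersection (11) for $S_0$ corresponds to an $n\times n$ matrix $X$ with
$$DX=XD,\qquad UX=XU^{\mathsf T}.$$
The first equation makes $X$ diagonal. For $n\ge3$, the two sides of the second equation then have disjoint supports, so $X=0$.

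Take the direct sum of $\lfloor d/3\rfloor$ copies of $S_0$ on disjoint triples of basis vectors of $R$. The intersection is still zero, and the subspace has dimension $\lfloor d/3\rfloor n\ge m$. Any $m$ independent vectors in it give the required example. ∎
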